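# SHARP ADAPTIVE GOODNESS-OF-FIT TESTS UNDER UNKNOWN REGULAR AND IRREGULAR ERROR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

For nonparametric regression with independent, symmetric errors, we construct a conditional multiple test of the hypothesis $l=0$ which keeps its level for every sample size, heteroscedasticity included. It uses no knowledge of the error density or of the smoothness of $l$. For identically distributed errors with finite Fisher information, it attains the efficient sup-norm separation constant over every Hölder class. We then turn to irregular densities, for instance those with jumps or cusps, and express the exact minimax separation radius through the Kullback–Leibler divergence of the shift family. Under a regular variation and a tightness condition on this divergence, the same test attains the radius for every density if the Hölder exponent satisfies $\beta\le1$, and for every piecewise smooth density if $\beta>1$. The threshold is sharp: for $\beta>1$, no test attains even the optimal rate for all densities in the class.

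**1. Introduction.** Suppose that
$$Y_i=l(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
are observed at fixed points $0\le X_1<\dots<X_n\le1$, where the errors are independent and each is symmetric about zero. We wish to test $l=0$ and, upon rejection, to name intervals on which $l$ does not vanish. The level should hold for every $n$ and all such errors. Power is measured in the minimax sense of Ingster (1993): how large must a Hölder function with parameters $(\beta,L)$ be in supremum norm to be detected with probability tending to one?

For Gaussian noise, the exact answer is due to Lepski and Tsybakov (2000). The multiscale test of Dümbgen and Spokoiny (2001) attains it without knowledge of $L$. Rohde (2008) extended the lower bound to regular error densities $f$ with Fisher information $I(f)$ and introduced a distribution-free multiscale signed rank test. Her main result, Theorem 3, shows that for known $\beta\le1$ this test has relative efficiency at least $12(\int f^2)^2/I(f)$. She leaves open whether optimal tests exist for general $f$, and whether sharp adaptation to both $\beta$ and $L$ is possible. Rohde (2011) outlines a route to the latter in a two-sample model, subject to a tightness condition. The recent sharp test for volatility of Brutsche and Riepl (2026) again requires a known $\beta\le1$. Arias-Castro et al. (2018) obtain oracle power with permutation scans for constant signals in exponential families.

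Adaptation to an unknown regular symmetric density is classical for a location parameter [Beran (1974), Stone (1975)]. Irregular densities permit faster rates [Ibragimov and Has'minskii (1981), Meister and Reiß (2013)], but adaptation to them can fail already in the location model [Compton and Valiant (2025)]. We are not aware of an earlier exact separation constant for our problem when $I(f)=\infty$, even for known $f$.

We give one test which answers both questions of Rohde (2008) and remains sharp far beyond finite Fisher information. We also show that $\beta\le1$ is exactly the range in which adaptation to the whole class of irregular densities considered here is possible. Several ingredients are borrowed. Selecting hypotheses on one part of the sample and testing them on another goes back to Cox (1975); see also Wasserman and Roeder (2009). Our density estimator is a variant of the $\rho$-estimators of Baraud, Birgé and Sart (2017) and Baraud and Birgé (2018). The lower bound for known $f$ follows the scheme of Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001).

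Section 2 describes the test, and Section 3 contains the minimax results. Explicit radii are computed in Section 4, extensions and limitations are discussed in Section 5, and Section 6 contains the proofs.

The asymptotic results require the design condition

(D) $X_i=H^{-1}(i/n)$, where $H$ has a continuous, strictly positive density $h$ on $[0,1]$.

For an interval $I$ and the largest integer $r<\beta$, the class $\mathcal H(\beta,L;I)$ consists of all $g$ with $|g^{(r)}(x)-g^{(r)}(y)|\le L|x-y|^{\beta-r}$ on $I$. We omit $I$ if it is $[0,1]$. The norm of $L_2(\mathbb R)$ is $\|\cdot\|$, and $v_\theta:=v(\cdot-\theta)$ denotes the shift of a function $v$.

**2. The test.** Finding a bump of width $w$ requires Kullback–Leibler information $\log(1/w)$, which is of order $\log n$ at the critical scale. Confirming one of a few given candidates requires much less. We therefore spend almost all observations on the search, and vanishing fractions on learning the error law and on a conditional sign test.

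Let $n\ge4$, and let $k$ be the largest power of two not exceeding $\max\{4,(\log n)^{1/3}\}$. Split $\{1,\dots,n\}$ into
$$I_1:=\{i\equiv1\bmod k\},\qquad I_3:=\{i\equiv0\bmod k\}$$
and the remainder $I_2$. A *block* is a set $B_{m,q}:=\{(q-1)m+1,\dots,qm\}$ with length $m\in\{k,2k,4k,\dots\}$ and $1\le q\le n/m$. Below, $j,j'$ range over $\{0,\dots,\lceil k\log n\rceil\}$, the integers $J,b,d$ over $\{1,\dots,k\}$, and $T$ over $\{3,\dots,k\}$. Put $\Theta_{j,J}:=2^{-j}\{-J,\dots,J\}$, and let $\Theta$ be the union of these grids. Ties are broken by any fixed rule.

*Learning.* We use the following finite sets of nonnegative functions on $[-T-1,T+1]$, called *sieves*.

- (a) For each $(T,j,j')$: the step functions on the $M=2(T+1)2^j$ cells of length $2^{-j}$ with values $2^{-j'}z_1,\dots,2^{-j'}z_M$, where the $z_t\ge0$ are integers with $\min_tz_t\le2^{j'}$ and $\sum_t|z_{t+1}-z_t|\le2M$.
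- (b) For each $(T,j,d)$: the positive parts of piecewise polynomials with at most $2^j$ pieces of degree at most $d$, whose breakpoints and coefficients lie in $n^{-d}\mathbb Z\cap[-n^d,n^d]$.

For each sieve $\mathcal U$, block length $m$ and grid $\Theta_{j,J}$, let $\mathcal V$ be the set of families $v=(v^i)_{i\in I_1}$ of the form $v^i=\tilde u_{\vartheta_i}1_{[-T,T]}$. Here $\tilde u\in\mathcal U$, and $\vartheta_i\in\Theta_{j,J}$ depends on $i$ only through $\lceil i/m\rceil$. With $0/0:=0$, set
$$Z(v,\tilde v):=\sum_{i\in I_1}\left\{\frac{\tilde v^i(Y_i)-v^i(Y_i)}{\tilde v^i(Y_i)+v^i(Y_i)}-\frac{\|\tilde v^i\|^2-\|v^i\|^2}4\right\}.$$
Let $\hat v$ minimize $\max_{\tilde v\in\mathcal V}Z(v,\tilde v)$ over $v\in\mathcal V$, and let $\hat u\in\mathcal U$ and $(\hat\vartheta_i)$ represent $\hat v$.

For $x,y\ge0$, let $\operatorname{lr}_b(x,y)$ be $2\log(x/y)$ truncated to $[-b,b]$, with $\operatorname{lr}_b(0,0):=0$. Let $\varphi_1:=\tanh$, and let $\varphi_2,\varphi_3,\dots$ enumerate the compactly supported step functions with rational breakpoints and values. The *library* $\mathcal L$ consists of the functions
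$$\vartheta\varphi_t\quad(t\le k)\qquad\text{and}\qquad\operatorname{lr}_b(\hat u_{\vartheta'},\hat u_\vartheta)1_{[-T+2,T-2]},\tag{1}$$
for all $\vartheta,\vartheta'\in\Theta$, all $b$ and all estimators $\hat u$ just defined.

*Search.* For each $m$, each $p\le\min\{k,n/m\}$ and each $(\lambda_1,\dots,\lambda_p)\in\mathcal L^p$, find the run of $p$ consecutive blocks which maximizes
$$S_q:=\sum_{t=1}^p\ \sum_{i\in B_{m,q+t}\cap I_2}\lambda_t(Y_i).\tag{2}$$
The list $\mathcal B$ consists of all blocks in these maximizing runs, together with the first $k$ and the last $k$ blocks of each length.

*Confirmation.* For $B\in\mathcal B$, $\lambda\in\mathcal L$ and $\vartheta\in\Theta$, form the odd function $\psi(y):=\lambda(\vartheta+y)-\lambda(\vartheta-y)$ and the statistic
$$U_{B,\psi}:=\frac{\sum_{i\in B\cap I_3}\operatorname{sign}(Y_i)\psi(|Y_i|)}{\big(\sum_{i\in B\cap I_3}\psi(|Y_i|)^2\big)^{1/2}}.$$
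Let $K_n:=|\mathcal B||\mathcal L||\Theta|$ and $\alpha\in(0,1)$. Let $\mathcal D_\alpha$ be the family of intervals $[X_{\min B},X_{\max B}]$ for which some $U_{B,\psi}$ exceeds $\sqrt{2\log(K_n/\alpha)}$. The test $\phi_n^*$ rejects if $\mathcal D_\alpha\ne\varnothing$.

THEOREM 1. *For every $n$, every design, every $l$ and all independent symmetric errors, the probability that $l$ vanishes identically on some interval of $\mathcal D_\alpha$ is at most $\alpha$. In particular, $\phi_n^*$ has level $\alpha$.*

REMARK (*The size of the list*). Both $|\Theta|$ and $|\mathcal L|$ are bounded by a power of $\log n$. Hence $\log K_n=O(k\log\log n)$, with a nonrandom constant, and
$$\log K_n=o\big((\log n)/k\big).\tag{3}$$
This is why the multiplicity of shapes, scales and estimators does not affect the separation constant.

**3. Asymptotic power and adaptivity.** From now on the errors have a common symmetric density $f$, and $u:=\sqrt f$. We use three conditions. The first describes the regular case.

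(F) $f$ is absolutely continuous and $I(f)=\int f'^2/f<\infty$.

For $f>0$, put $r_\theta:=f_\theta/f$ and $\Phi(r):=r\log r-r+1\ge0$. The Kullback–Leibler divergence of $f_\theta$ from $f$ is the even function $D(\theta):=\int\Phi(r_\theta)f$.

(KL) $f>0$, the function $D$ is finite near zero, and there is $a>0$ such that $D(t\theta)/D(\theta)\to t^a$ as $\theta\to0$ for every $t>0$. Moreover,
$$\lim_{T\to\infty}\limsup_{\theta\to0}\frac1{D(\theta)}\int_{\{|y|>T\}\cup\{r_\theta(y)>T\}}\Phi(r_\theta(y))f(y)\,dy=0.\tag{4}$$

Condition (4) prevents the information from escaping to the tails or to huge likelihood ratios. Neither continuity nor boundedness of $f$ is required. The last condition describes piecewise smooth densities.

(S) There are a finite set $\mathcal Z\ne\varnothing$ and $s\in[0,1/2)$ such that $u$ is infinitely differentiable off $\mathcal Z$, and $|u^{(r)}(y)|\operatorname{dist}(y,\mathcal Z)^{r+s}$ is bounded on bounded subsets of $\mathbb R\setminus\mathcal Z$ for every $r\ge0$.

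Under (KL) we put $G:=D$. Under (F) we put $G(\theta):=I(f)\theta^2/2$ and $a:=2$. The two conventions are asymptotically compatible.

PROPOSITION 1. *Let $f>0$ satisfy* (F). *Then* (KL) *holds if and only if $D(\theta)\sim I(f)\theta^2/2$. This is the case under conditions* (E1) *and* (E2) *of Rohde (2008).*

The alternatives are
$$\mathcal A(\delta):=\{g/h^{1/a}:\ g\in\mathcal H(\beta,L),\ \|g\|_{\sup}\ge\delta\}.$$
For $a=2$ this is the weighting used by Rohde (2008), and for equidistant points there is no weighting. Call $\gamma\in\mathcal H(\beta,1;\mathbb R)$ *admissible* if $\gamma(0)=\|\gamma\|_{\sup}=1$, and define
$$\kappa:=\inf\Big\{\int|\gamma|^a:\ \gamma\text{ admissible}\Big\}\in(0,\infty).$$
For $\beta\le1$, $\kappa=2\int_0^1(1-x^\beta)^a\,dx$. For $a=2$, $\kappa=\|\gamma_\beta\|^2$, where $\gamma_\beta$ is the optimal recovery kernel [Donoho (1994)]. The critical radius $\delta_n\to0$ is defined by
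$$\kappa\,n\,(\delta_n/L)^{1/\beta}G(\delta_n)\sim\frac{\log n}{a\beta+1}.\tag{5}$$
Regularly varying functions of positive index have asymptotic inverses [Bingham, Goldie and Teugels (1987), Theorem 1.5.12]. So $\delta_n$ exists, is unique up to asymptotic equivalence, and equals $n^{-\beta/(a\beta+1)+o(1)}$.

THEOREM 2. *Assume* (D) *and* (KL), *and let $\beta,L>0$ and $\epsilon\in(0,1)$. For any tests $\phi_n$ with $\mathbb E_0\phi_n\le\alpha$, which may depend on $f,h,\beta$ and $L$,*
$$\limsup_{n\to\infty}\ \inf_{l\in\mathcal A((1-\epsilon)\delta_n)}\mathbb E_l\phi_n\le\alpha.$$

Our main result is the matching upper bound for the test of Section 2, which depends on $n$ and $\alpha$ only.

THEOREM 3. *Assume* (D), *let $\beta,L,\epsilon>0$, and suppose that one of the following holds:*

- (i) *condition* (F);
- (ii) *condition* (KL), *and $\beta\le1$;*
- (iii) *conditions* (KL) *and* (S).

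*Then*
$$\lim_{n\to\infty}\ \inf_{l\in\mathcal A((1+\epsilon)\delta_n)}\mathbb P_l(\phi_n^*=1)=1.$$
*If $f$ is known and the singletons $\{u1_{[-T-1,T+1]}\}$ are added to the sieves, the conclusion holds under* (KL) *alone, for all $\beta>0$.*

Thus $\delta_n$ is the exact minimax radius for every known density satisfying (KL). Requiring validity under all symmetric errors does not increase it. The supremum norm is taken over all of $[0,1]$, boundary included.

RELATIVE ASYMPTOTIC EFFICIENCY. Under (F), equation (5) gives $\delta_n\sim d_*((\log n)/n)^{\beta/(2\beta+1)}$ with
$$d_*=\left(\frac{2L^{1/\beta}}{(2\beta+1)I(f)\|\gamma_\beta\|^2}\right)^{\beta/(2\beta+1)}.$$
This is the constant in the lower bound of Rohde (2008). Her upper bound has $12(\int f^2)^2$ in place of $I(f)$, and by the Cauchy–Schwarz inequality it is strictly larger unless $f$ is logistic. Her efficiency bound equals $3/\pi$ for normal and $3/4$ for double exponential errors. Theorem 3 raises it to one, simultaneously for all $\beta$ and $L$.

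ADAPTIVITY. At resolution $\delta$, a rough density has about $1/\delta$ free parameters, whereas the regression function has about $\delta^{-1/\beta}$. For $\beta\le1$, learning the density is therefore no harder than fitting $l$. For $\beta>1$, some further assumption such as (F) or (S) is unavoidable.

THEOREM 4. *Let $\beta>1$, $L>0$ and $h=1$. There is $c=c(\beta)>0$ with the following property. Whenever tests $\phi_n$ have level $\alpha$ for all symmetric densities satisfying* (KL), *there is one such density, with $a=3/2$, for which*
$$\liminf_{n\to\infty}\ \inf_{l\in\mathcal A(n^c\delta_n)}\mathbb E_l\phi_n\le\alpha.$$

**4. Examples.** The following densities have infinite Fisher information.

(i) (*Jumps*). Let $\log f$ be the sum of a Lipschitz function and a pure jump function with absolutely summable jumps. The jumps may be dense. Suppose that
$$J_f:=\sum_{z>0}\big(f(z+)-f(z-)\big)\log\frac{f(z+)}{f(z-)}>0.$$
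Both $f$ and $\log r_\theta$, $|\theta|\le1$, are uniformly bounded. For $\theta\downarrow0$, the interval $(z,z+\theta)$ next to a jump contributes $\theta f(z+)\Phi(f(z-)/f(z+))+o(\theta)$ to $D(\theta)$. Remove these intervals for finitely many jumps, so that the remaining jumps have total size at most $\eta$. What is left of the integral is $O(\eta^2\theta+\theta^2)$. Pairing $z$ with $-z$ gives $D(\theta)\sim J_f|\theta|$, and (4) follows as well. For $\beta\le1$, the test $\phi_n^*$ therefore attains the exact radius
$$\delta_n\sim\left(\frac{L^{1/\beta}\log n}{2\beta J_fn}\right)^{\beta/(\beta+1)}.$$
For Lipschitz alternatives, the order is $((\log n)/n)^{1/2}$ instead of the regular $((\log n)/n)^{1/3}$.

(ii) (*Cusps*). Let $f(y)=c_se^{-|y|^s}$ with $0<s\le1/2$. Then (S) holds. Since $|\log r_\theta|\le|\theta|^s$, we have $D(\theta)\sim\frac12\int(|y-\theta|^s-|y|^s)^2f(y)\,dy$. The region $|y|>1$ contributes only $O(\theta^2)$. For $s<1/2$, rescaling gives
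$$D(\theta)\sim\frac{c_s}2|\theta|^{1+2s}\int(|y-1|^s-|y|^s)^2\,dy,$$
so (KL) holds with $a=1+2s$. For $s=1/2$, it holds with $D(\theta)\sim\theta^2\log(1/|\theta|)/16$, and the logarithm disappears from the radius:
$$\delta_n\sim\left(\frac{16L^{1/\beta}}{\beta\|\gamma_\beta\|^2n}\right)^{\beta/(2\beta+1)}.$$
In both cases $\phi_n^*$ is sharp for all $\beta$ and $L$.

**5. Extensions.**

5.1. *Critical values.* The threshold $\sqrt{2\log(K_n/\alpha)}$ may be replaced by the $(1-\alpha)$-quantile of $\max U_{B,\psi}$ under random sign changes in $I_3$. This keeps the level and can only increase the power.

5.2. *Computation.* Under (F), only the first type of function in (1) is needed. The test then consists of $n^{o(1)}$ scans of the data. The sieve estimators are defined by exhaustive search, and we make no claim of computational feasibility for the irregular case.

5.3. *What is not covered.* Our power statements concern identically distributed errors with a fixed density, and a fixed $\epsilon$. Rohde (2008) allows $\epsilon=\epsilon_n\to0$ with $\epsilon_n\sqrt{\log n}\to\infty$, and we do not obtain this refinement at $\delta_n$. Laws satisfying neither (F) nor (KL), such as the uniform distribution, are covered by Theorem 1 only.

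**6. Proofs.** We write $\theta_i:=l(X_i)$, $\omega(\theta):=\|u_\theta-u\|$ and $E_\theta F:=\int Ff_\theta$. Constants $c,C$ never depend on $n$. Three facts are used repeatedly.

First, for small $\theta$, and uniformly for $t$ in bounded sets as $\delta\downarrow0$,
$$\omega(\theta)^2\le G(\theta),\qquad G(t\delta)/G(\delta)\to|t|^a.\tag{6}$$
Under (KL), the inequality follows from $(\sqrt r-1)^2\le\Phi(r)$. Under (F), $u$ is absolutely continuous with $4\|u'\|^2=I(f)$, so $\omega(\theta)\le|\theta|\|u'\|$. The limit is the uniform convergence theorem for regularly varying functions [Bingham, Goldie and Teugels (1987), Theorem 1.5.2].

Second, uniformly bounded functions in $\mathcal H(\beta,C;I)$, on intervals $I$ of length at least one, have uniformly bounded derivatives of all orders less than $\beta$. This follows from Taylor's formula and the equivalence of norms on polynomials of bounded degree. Such functions are therefore equicontinuous, and their locally uniform limits satisfy the same Hölder condition.

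Third, let $\delta,w\to0$ with $nw\to\infty$, and let $\gamma_n$ be uniformly bounded and equicontinuous. Suppose that $\theta_i=\pm\delta\gamma_n((X_i-x)/w)h(X_i)^{-1/a}$ on $[x-Rw,x+Rw]\subset[0,1]$. The design points there have spacing $(1+o(1))/(nh(x))$. So (6) gives, uniformly in $x$,
$$\sum_{i:\,|X_i-x|\le Rw}G(\theta_i)=nwG(\delta)\Big(\int_{-R}^R|\gamma_n|^a+o(1)\Big).\tag{7}$$

PROOF OF THEOREM 1. Condition on $(Y_i)_{i\notin I_3}$ and $(|Y_i|)_{i\in I_3}$. This fixes $\mathcal L$, $\mathcal B$ and $K_n$. If $l$ vanishes at the design points of $B$, the signs of the nonzero $Y_i$, $i\in B\cap I_3$, are independent Rademacher variables. Hoeffding's inequality bounds the conditional probability of $U_{B,\psi}>\sqrt{2\log(K_n/\alpha)}$ by $\alpha/K_n$. Now sum over these $B$ and all $(\lambda,\vartheta)$. □

PROOF OF PROPOSITION 1. We have $(u_\theta-u)/\theta\to-u'$ in $L_2$, so $r_\theta\to1$ in probability under $f$. The ratio $\Phi(r)/(\sqrt r-1)^2$ is bounded on $[0,T]$ and tends to 2 as $r\to1$. Hence, for $T>1$,
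$$\theta^{-2}\int_{\{|y|\le T,\ r_\theta\le T\}}\Phi(r_\theta)f\to2\int_{-T}^Tu'^2.$$
The right side increases to $I(f)/2$ as $T\to\infty$. Thus $\liminf D(\theta)/\theta^2\ge I(f)/2$, and (4) is equivalent to $D(\theta)\sim I(f)\theta^2/2$.

Condition (E1) states that $f>0$ satisfies (F). Condition (E2) implies $\int(r_\theta^{1+t}-1)f=\frac12t(1+t)\theta^2I(f)(1+o(1))$, uniformly in small $t>0$. The left side is at least $tD(\theta)$. Dividing by $t$ and letting $t\downarrow0$ completes the proof. □

PROOF OF THEOREM 2. Choose an admissible $\gamma$ with $(1-\epsilon)^{a+1/\beta}\int|\gamma|^a<\kappa$. We may assume that it is supported in some interval $[-R,R]$. Indeed, let $0\le\chi\le1$ be smooth and compactly supported with $\chi(0)=1$. By Leibniz's rule and the boundedness of the derivatives of $\gamma$, the product $\gamma\chi(\cdot/s)$ belongs to $\mathcal H(\beta,1+o(1);\mathbb R)$ as $s\to\infty$. A dilation by a factor $1+o(1)$ makes it admissible.

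Put $\delta:=(1-\epsilon)\delta_n$, $w:=(\delta/L)^{1/\beta}$ and $N:=\lfloor1/(2Rw)\rfloor$. For $j\le N$ let
$$l_j(x):=\delta\gamma\big(x/w-(2j-1)R\big)h(x)^{-1/a}\in\mathcal A(\delta).$$
Then $\log N\sim(\log n)/(a\beta+1)$ and $nw\to\infty$. By (5), (6) and (7), there is $\tau>0$ such that for large $n$ and all $j$,
$$\sum_iD(l_j(X_i))\le(1-3\tau)\log N.$$

Let $\Lambda_j:=d\mathbb P_{l_j}/d\mathbb P_0$. Under $\mathbb P_{l_j}$, $\log\Lambda_j$ is a sum of independent variables $V_i=\log r_{\theta_i}(Y_i)$ with means $D(\theta_i)$. For $b\ge2$,
$$\mathbb E\min(V_i,b)^2\le C_bD(\theta_i),\qquad\mathbb E(V_i-b)_+\le2\int_{\{r_{\theta_i}>e^b\}}\Phi(r_{\theta_i})f.$$
These bounds follow from $r\min(\log r,b)^2\le C_b\Phi(r)$, and from $r\log r\le2\Phi(r)$ for $r\ge e^2$. By Chebyshev's inequality, $\sum_i\min(V_i,b)\le(1-2\tau)\log N$ with probability tending to one. By Markov's inequality and (4), the upper limit of the probability of $\sum_i(V_i-b)_+>\tau\log N$ is arbitrarily small for large $b$. Consequently,
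$$\pi_n:=\max_j\mathbb P_{l_j}(\Lambda_j>N^{1-\tau})\to0.$$

Under $\mathbb P_0$, the variables $\Lambda_j1\{\Lambda_j\le N^{1-\tau}\}$ are independent, with means in $[1-\pi_n,1]$ and variances at most $N^{1-\tau}$. Therefore
$$\min_j\mathbb E_{l_j}\phi_n-\alpha\le\mathbb E_0\Big|\frac1N\sum_j\Lambda_j-1\Big|\le2\pi_n+N^{-\tau/2}\to0.\qquad\square$$

The next lemma is the usual risk bound for $\rho$-estimators. We include a proof because our candidates are not normalized.

LEMMA 1. *Let $\operatorname{err}(v):=\sum_{i\in I_1}\|u_{\theta_i}1_{[-T,T]}-v^i\|^2$. For $t>0$, with probability at least $1-e^{-t}$,*
$$\operatorname{err}(\hat v)\le64\min_{v\in\mathcal V}\operatorname{err}(v)+1024(\log|\mathcal V|+t).$$

PROOF. Consider one summand $Z_i$ of $Z(v,\tilde v)$ and drop the index from the functions. Put
$$s:=u_{\theta_i}1_{[-T,T]},\qquad\bar v:=\frac{v+\tilde v}2,\qquad e:=s-\bar v,\qquad\pi:=\frac{\tilde v-v}{\tilde v+v},$$
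and let $x:=\|s-v\|$, $y:=\|s-\tilde v\|$. Then $|\pi|\le1$, $\pi\bar v=(\tilde v-v)/2$ and $\|e\|\le(x+y)/2$. Expanding $s^2=(\bar v+e)^2$ gives
$$\mathbb EZ_i=\int e(\tilde v-v)+\int e^2\pi\le\frac{x^2-y^2}2+\frac{(x+y)^2}4\le\frac54x^2-\frac18y^2.$$
Moreover, $\operatorname{Var}Z_i\le\|s\pi\|^2\le(x+y)^2\le2x^2+2y^2$. Since $|Z_i-\mathbb EZ_i|\le2$ and $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$32\log\mathbb Ee^{Z_i/32}\le2x^2-y^2/16.$$

Let $v^0$ minimize $\operatorname{err}$, and put $\Gamma:=2\operatorname{err}(v^0)+32(\log|\mathcal V|+t)$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
$$Z(v^0,\tilde v)\le\Gamma-\operatorname{err}(\tilde v)/16\qquad\text{for all }\tilde v\in\mathcal V.$$
On this event, $Z(\hat v,v^0)\le\Gamma$ by the definition of $\hat v$. Antisymmetry of $Z$ gives $-\Gamma\le\Gamma-\operatorname{err}(\hat v)/16$, which is the claim. □

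PROOF OF THEOREM 3. It suffices to consider an arbitrary sequence $l=g_n/h^{1/a}\in\mathcal A((1+\epsilon)\delta_n)$, and we may pass to subsequences. Let $\delta:=\|g_n\|_{\sup}=|g_n(x_n)|$. In steps 1–4 we assume that $\delta\to0$. Step 1 shows that the library contains good approximations of the log-likelihood ratios, and step 2 that they tolerate small shifts. Steps 3 and 4 treat confirmation and search. Step 5 covers $\delta$ bounded away from zero.

Put
$$w:=(\delta/L)^{1/\beta},\qquad\sigma^2:=G(\delta),\qquad Q:=nw\sigma^2,\qquad A:=\max h^{-1/a}.$$
Then $|\theta_i|\le A\delta$. By (6), $G(\delta)\ge(1-o(1))G(\delta_n)$. So (5) yields
$$\limsup\frac{\log(1/w)}Q<\kappa,\qquad Q\ge c\log n,\qquad n\sigma^2\ge n^c.\tag{8}$$
In particular, $nw/k\to\infty$. As $\delta\ge n^{-C}$ and $k\to\infty$, every number of order $O(\delta)$ is within $o(\delta)$ of $\Theta$, uniformly.

The functions $\gamma_n(t):=g_n(x_n+wt)/g_n(x_n)$ are bounded by one and have Hölder parameters $(\beta,1)$, so they are equicontinuous. Hence, for each $\zeta>0$, there is $c>0$ such that for large $n$,
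$$|\theta_i-\theta_{i'}|\le\zeta\delta\qquad\text{whenever }|i-i'|\le cnw.\tag{9}$$

*Step* 1. For bounded $\lambda$, let
$$\mathcal K_\theta(\lambda):=E_\theta\lambda-E_0(e^\lambda-1)=\int(u_\theta^2-u^2)\lambda-\int u^2(e^\lambda-1-\lambda).\tag{10}$$
This is the functional in the variational formula for the Kullback–Leibler divergence [see Nguyen, Wainwright and Jordan (2010)]. Call $\lambda$ *$(\eta,C)$-good at $\theta$* if
$$\|\lambda\|_{\sup}\le C,\qquad\|(u+u_\theta)\lambda\|\le C\sigma,\qquad\mathcal K_\theta(\lambda)\ge G(\theta)-\eta\sigma^2.$$

**Claim.** For every $\eta>0$ there is $C$ such that, with probability tending to one, $\mathcal L$ contains an $(\eta,C)$-good function at every $\theta$ with $|\theta|\le3A\delta$.

Assume first (F), and let $\dot\ell:=-2u'/u$. For fixed $t$ and $\theta,\vartheta=O(\delta)$, differentiability of $\theta\mapsto u_\theta$ in $L_2$ gives
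$$\mathcal K_\theta(\vartheta\varphi_t)=G(\theta)-\tfrac12E_0(\vartheta\varphi_t-\theta\dot\ell)^2+o(\delta^2).$$
Choose $\varphi_t$ sufficiently close to $\dot\ell$ in $L_2(f)$, and $\vartheta\in\Theta$ within $o(\delta)$ of $\theta$. Then $\vartheta\varphi_t$ is good.

Now assume (KL). Let $\lambda^0:=\operatorname{lr}_b(u_\theta,u)$ and $r=r_\theta$. Then $\mathcal K_\theta(\lambda^0)=\int(r\lambda^0-e^{\lambda^0}+1)f$. The expression in parentheses equals $\Phi(r)$ if $|\log r|\le b$. It is nonnegative if $r>e^b$, and at least $(1-(b+1)e^{-b})\Phi(r)$ if $r<e^{-b}$. By (4) and (6), we can thus fix $b$ such that, for large $n$ and all $|\theta|\le3A\delta$,
$$\mathcal K_\theta(\lambda^0)\ge D(\theta)-\eta\sigma^2/2.$$

The function $\operatorname{lr}_b(x,y)$ is Lipschitz in $\varrho=x/(x+y)$, where $\varrho:=1/2$ if $x=y=0$. The identity $(x+y)(\varrho-\varrho')=(1-\varrho')(x-x')-\varrho'(y-y')$ therefore gives
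$$(x+y)\,|\operatorname{lr}_b(x,y)-\operatorname{lr}_b(x',y')|\le C_b(|x-x'|+|y-y'|).\tag{11}$$
Taking $x'=y'=y$ shows that
$$(u+u_\theta)|\lambda^0|\le C_b|u_\theta-u|,\tag{12}$$
so $\|(u+u_\theta)\lambda^0\|=O(\sigma)$.

Suppose that $|\lambda|\le b$ and $\|(u+u_\theta)(\lambda-\lambda^0)\|\le\eta_1\sigma$, where $\eta_1\le1$. By (10) and the Cauchy–Schwarz inequality,
$$|\mathcal K_\theta(\lambda)-\mathcal K_\theta(\lambda^0)|\le\big\{\omega(\theta)+e^b\|u(|\lambda|+|\lambda^0|)\|\big\}\eta_1\sigma\le C\eta_1\sigma^2,$$
with $C$ independent of $\eta_1$. So $\lambda$ is good if $\eta_1$ is small. It remains to find such a $\lambda$ in $\mathcal L$.

Let $\zeta>0$. By (4), fix $T$ such that
$$\|(u_\theta-u)1_{\{|y|>T-2\}}\|\le\zeta\sigma\qquad\text{for all }|\theta|\le3A\delta\text{ and large }n.\tag{13}$$
We show that some sieve $\mathcal U$ with this $T$ satisfies
$$\min_{\tilde u\in\mathcal U}\|(\tilde u-u)1_{[-T-1,T+1]}\|\le\zeta\sigma,\qquad\log|\mathcal U|=o(n\sigma^2/k).\tag{14}$$
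Note that $n\sigma^2/k=Q/(kw)$ and $Q/k\to\infty$. For known $f$, (14) is trivial.

In case (ii), use (6) to choose a cell length $s=2^{-j}\asymp\delta$ with $\sup_{|t|\le s}\omega(t)\le\zeta\sigma/4$. Choose $\nu=2^{-j'}$ with $\nu\sqrt{2(T+1)}\in[\zeta\sigma/4,\zeta\sigma/2]$. Let $\bar u_t$ be the mean of $u$ over the $t$th cell, and $z_t:=\lfloor\bar u_t/\nu\rfloor$. Replacing $u$ by its cell means causes a squared error of at most $(2s)^{-1}\int_{-s}^s\omega(t)^2dt\le(\zeta\sigma/4)^2$. Rounding adds at most $\zeta\sigma/2$ to the error.

Since $\|u\|=1$, we have $\min_t\bar u_t\le1$. Also $s\sum_t(\bar u_{t+1}-\bar u_t)^2\le\omega(s)^2$, and hence
$$\sum_t|z_{t+1}-z_t|\le M+\frac{M\omega(s)}{\nu\sqrt{2(T+1)}}\le2M.$$
So the approximation belongs to a sieve of type (a). Counting minima and increments gives
$$|\mathcal U|\le(2^{j'}+1)2^M\binom{3M}M\le(2^{j'}+1)16^M.$$
Thus $\log|\mathcal U|=O(1/\delta)$. This is $O(1/w)$ because $\beta\le1$, and (14) follows.

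In case (iii), let $s$ be the exponent in (S), and choose $c>0$ with $n\sigma^2\ge n^{2c}$. Approximate $u$ by zero within distance $n^{-C}$ of $\mathcal Z$, where $C(1/2-s)>1$. The error is $O(1/n)$. Divide the rest of $[-T-1,T+1]$ into $O(n^c\log n)$ intervals, each no longer than $n^{-c}$ times its distance from $\mathcal Z$. On these intervals, Taylor polynomials of degree $r-1$ have error $O(n^{-cr}\operatorname{dist}(y,\mathcal Z)^{-s})$. For $r>1/c$, this is $O(1/n)$ in $L_2$.

The coefficients are bounded by a power of $n$. For a large fixed $d$, breakpoints and coefficients can therefore be taken in $n^{-d}\mathbb Z\cap[-n^d,n^d]$, with total error still $O(1/n)=o(\sigma)$. Taking the positive part does not increase the error. The resulting sieve of type (b) has $\log|\mathcal U|=O(n^c\log^2n)$, which again gives (14).

By (6) and (9), we can choose $m\asymp nw$ and a grid $\Theta_{j,J}$, with $2^{-j}\asymp\delta$ and $J$ fixed, such that some blockwise constant $\vartheta_i\in\Theta_{j,J}$ satisfy $\omega(\theta_i-\vartheta_i)\le\zeta\sigma$ for all $i$. Then
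$$\min_{\mathcal V}\operatorname{err}\le4\zeta^2\sigma^2|I_1|,\qquad\log|\mathcal V|\le\log|\mathcal U|+O(1/w)=o(\sigma^2|I_1|).$$
Since $\sigma^2|I_1|\to\infty$, Lemma 1 gives $\operatorname{err}(\hat v)\le(17\zeta\sigma)^2|I_1|$ with probability tending to one. On this event, some $i\in I_1$ satisfies
$$\|(\hat u_{\hat\vartheta_i}-u_{\theta_i})1_{[-T,T]}\|\le17\zeta\sigma.$$

Given $\theta$, choose $\vartheta,\vartheta'\in\Theta$ within $o(\delta)$ of $\hat\vartheta_i-\theta_i$ and $\hat\vartheta_i-\theta_i+\theta$, respectively. In $L_2[-T+2,T-2]$, the functions $\hat u_\vartheta$ and $\hat u_{\vartheta'}$ are then within $18\zeta\sigma$ of $u$ and $u_\theta$, respectively. Let $\lambda$ be the corresponding function in (1). By (11), (12) and (13),
$$\|(u+u_\theta)(\lambda-\lambda^0)\|\le37C_b\zeta\sigma.$$
Choosing $\zeta$ small proves the claim.

*Step* 2. Given $(\eta,C)$, there are $\zeta>0$ and $C'$ with the following property for large $n$. If $\lambda$ is $(\eta,C)$-good at $\theta$ and $|\Delta|\le\zeta\delta$, then
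$$\begin{aligned}E_{\theta+\Delta}\lambda&\ge E_0(e^\lambda-1)+G(\theta)-2\eta\sigma^2,\\E_\Delta(e^\lambda-1)&\le E_0(e^\lambda-1)+\eta\sigma^2,\\E_{\theta+\Delta}\lambda^2+E_\Delta\lambda^2&\le C'\sigma^2.\end{aligned}\tag{15}$$
Indeed, $\omega(\Delta)\le(\zeta^{a/2}+o(1))\sigma$ by (6). For bounded $F$,
$$|E_{t+\Delta}F-E_tF|\le\omega(\Delta)\big\{2\|u_tF\|+\|F\|_{\sup}\,\omega(\Delta)\big\}.$$
The choices $(t,F)=(\theta,\lambda)$ and $(0,e^\lambda-1)$ give the first two lines of (15). The third follows from $\|u_{t+\Delta}\lambda\|\le\|u_t\lambda\|+C\omega(\Delta)$ for $t\in\{0,\theta\}$.

*Step* 3. For each $\zeta>0$ there is $c(\zeta)>0$ with the following property. Let $m\asymp nw$ with $m\le c(\zeta)nw$. Suppose that, with probability tending to one, $\mathcal B$ contains a block $B$ of length $m$ with $\max_{i\in B}|\theta_i|>\zeta\delta$. Then $\mathbb P_l(\phi_n^*=1)\to1$.

To prove this, apply steps 1 and 2 with $\eta=\zeta^a/8$, and call the resulting constants $C,\zeta',C'$. By (9), choose $c(\zeta)$ such that the $\theta_i$ vary by at most $\zeta'\delta/2$ on each block. Condition on the observations outside $I_3$. Choose $\vartheta\in\Theta$ within $o(\delta)$ of a value $\theta_i$, $i\in B$, of largest modulus. Choose $\lambda\in\mathcal L$ good at $2\vartheta$, and let $\psi$ be the associated odd function.

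For $i\in B\cap I_3$ we have $\theta_i=\vartheta+\Delta$ with $|\Delta|\le\zeta'\delta$. By symmetry of the errors, $\vartheta+Y_i$ and $\vartheta-Y_i$ have densities $f_{2\vartheta+\Delta}$ and $f_{-\Delta}$. Using $\lambda\le e^\lambda-1$, (15) and (6), we obtain
$$\mathbb E\psi(Y_i)=E_{2\vartheta+\Delta}\lambda-E_{-\Delta}\lambda\ge G(2\vartheta)-3\eta\sigma^2\ge\zeta^a\sigma^2/2.$$
Moreover, $\mathbb E\psi(Y_i)^2\le2C'\sigma^2$ and $|\psi|\le2C$.

There are $m/k$ such indices, and $m\sigma^2/k\asymp Q/k\to\infty$. By Chebyshev's inequality, with probability tending to one, the numerator of $U_{B,\psi}$ is at least $\zeta^am\sigma^2/(4k)$ and its squared denominator is at most $4C'm\sigma^2/k$. Thus $U_{B,\psi}\ge c\sqrt{Q/k}$. By (3) and (8), this exceeds the critical value for large $n$.

*Step* 4. We verify the hypothesis of step 3.

Suppose first that $\min(x_n,1-x_n)=O(w)$, and put $\zeta:=\frac12\min h^{-1/a}$. At the design point nearest to $x_n$, we have $|\theta_i|\ge(2\zeta-o(1))\delta$. For any $m\asymp nw$, this index lies in one of the first or last $k$ blocks, or within distance $m$ of the last block. If $m/(nw)$ is small enough, (9) provides the required block.

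Otherwise we may assume that $\min(x_n,1-x_n)/w\to\infty$ and that $\gamma_n$ converges locally uniformly to an admissible $\gamma$. By (8) and the definition of $\kappa$, there are $R,\tau>0$ such that for large $n$,
$$\log(1/w)\le(\kappa_R-\tau)Q,\qquad\kappa_R:=\int_{-R}^R|\gamma|^a.\tag{16}$$
Put $A_1:=2R\max h+3$ and $\eta:=\tau/(6A_1)$. Take $C,\zeta,C'$ from steps 1 and 2. Choose $m\asymp nw$ with $m\le\min\{1,c(\zeta)\}nw$ such that the $\theta_i$ vary by at most $\zeta\delta$ on each block.

The indices with $|X_i-x_n|\le Rw$ are covered by a run $B_{m,q^*+1},\dots,B_{m,q^*+p}$ with $pm\le A_1nw$. Here $p=O(1)$, so $p\le k$ eventually. Let $\theta^{(t)}$ maximize $G$ among the values $\theta_i$ in the $t$th block of the run. Condition on the observations in $I_1$, and choose $\lambda_t\in\mathcal L$ good at $\theta^{(t)}$. We study the scan (2) for this tuple.

Every block contains exactly $m':=m(1-2/k)$ indices of $I_2$. Put $\mu:=m'\sum_tE_0(e^{\lambda_t}-1)$. By (15) and (7),
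$$\mathbb ES_{q^*}\ge\mu+m'\sum_tG(\theta^{(t)})-2\eta A_1Q\ge\mu+(\kappa_R-2\eta A_1-o(1))Q,$$
and $\operatorname{Var}S_{q^*}\le C'A_1Q$. Hence, with probability tending to one,
$$S_{q^*}>\mu+(\kappa_R-3\eta A_1)Q.\tag{17}$$

Call a run *quiet* if $|\theta_i|\le\zeta\delta$ throughout. For a quiet run, (15) gives $\mathbb Ee^{S_q}\le\exp(\mu+\eta A_1Q)$. There are at most $n/m=O(1/w)$ runs. By Markov's inequality and (16), with probability $1-O(e^{-\eta A_1Q})$ all quiet runs satisfy
$$S_q\le\mu+2\eta A_1Q+\log(1/w)\le\mu+(\kappa_R-4\eta A_1)Q.$$
Comparison with (17) shows that, with probability tending to one, the maximizing run is not quiet. One of its blocks then meets the requirement of step 3.

*Step* 5. Let $\delta$ be bounded away from zero. Then the functions $g_n/\delta$ are equicontinuous. So there is a block $B$ of length $m\asymp n$ on which the $\theta_i$ have a common sign and modulus at least some $c>0$. It is among the first $k$ blocks of its length and thus belongs to $\mathcal B$. Taking $\lambda=\pm\tanh$ and $\vartheta=0$, we get $\mathbb E\psi(Y_i)\ge2\mathbb E\tanh(c+\varepsilon_1)>0$ on $B$. Hence $U_{B,\psi}\ge c'\sqrt{n/k}$ with probability tending to one, and the test rejects. □

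PROOF OF THEOREM 4. We construct a random density whose high frequencies carry the information about small shifts but cannot be learned from the sample.

*Step* 1. Let $f^\circ$ be the convolution of the uniform density on $[-\pi,\pi]$ with $e^{-|y|}/2$. It is even and positive, has exponential tails, and satisfies $|(f^\circ)'|\le f^\circ$. Its $2\pi$-periodization is constant. So $\int Ff^\circ$ equals the average $\langle F\rangle$ over one period, for every $2\pi$-periodic $F$.

Let $c_j:=c_0j^{-5/4}$, with $c_0$ chosen so that $\sum_{j\ge1}c_j=1/2$. For $\xi\in\{-1,1\}^{\mathbb N}$, define
$$W(y):=\sum_{j\ge1}\xi_jc_j\cos(jy),\qquad\nu:=1+\tfrac12\sum_{j\ge1}c_j^2,\qquad f^\xi:=f^\circ(1+W)^2/\nu.$$
By Parseval's identity, $f^\xi$ is a symmetric density. For $f=f^\xi$ we have $r_\theta\to1$ uniformly. Hence, uniformly on $\mathbb R$,
$$\Phi(r_\theta)f=(2+o(1))(u_\theta-u)^2,\qquad u_\theta-u=\sqrt{f^\circ/\nu}\,\{W_\theta-W+O(\theta)\}.$$
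Furthermore,
$$\langle(W_\theta-W)^2\rangle=2\sum_jc_j^2\sin^2(j\theta/2)\sim C|\theta|^{3/2}.$$
So $D(\theta)\sim C'|\theta|^{3/2}$, with $C'$ independent of $\xi$. The periodization of $f^\circ1_{\{|y|>T\}}$ is uniformly $O(e^{-T})$, which gives (4). Thus every $f^\xi$ satisfies (KL), with the same radius $\delta_n=n^{-t+o(1)}$, where $t:=\beta/(3\beta/2+1)$.

*Step* 2. Put $\delta:=n^c\delta_n$, $w:=(\delta/L)^{1/\beta}$ and $K:=\lceil n^s\rceil$. Then $nw=n^{3t/2+c/\beta+o(1)}$. We choose $s$ and $c$ such that
$$nw\delta^2K^{1/2}\to0,\qquad n^2wK^{-4}\to0,\qquad nwK^{-3}\to0.\tag{18}$$
At $s=t$ and $c=0$, the three exponents of $n$ are $0$, $t/\beta-t$ and $-3t/2$. The second is negative because $\beta>1$. It therefore suffices to take $s$ slightly smaller than $t$, and then $c>0$ small.

Let $l(x):=\delta\gamma((x-1/2)/w)\in\mathcal A(\delta)$ for a compactly supported admissible $\gamma$. The set $I:=\{i:l(X_i)\ne0\}$ has $O(nw)$ elements.

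Let $\xi$ be a sequence of independent Rademacher variables. Let $\mathbb Q_l$ be the joint law of $(\xi_1,\dots,\xi_K)$ and the observations, when the regression function is $l$ and the error density is $f^\xi$. Define $W^K$, $\nu_K$ and $f^{\xi,K}$ by truncating both series at $K$. Let $\mathbb Q_l'$ be obtained from $\mathbb Q_l$ by drawing the errors in $I$ from $f^{\xi,K}$ instead. Define $\mathbb Q_0$ and $\mathbb Q_0'$ in the same way for the zero function, with the same set $I$.

The derivative of $\sqrt{f^{\xi,K}}$ has squared norm $O(1+\sum_{j\le K}j^2c_j^2)=O(K^{1/2})$. So the squared Hellinger distance between $\mathbb Q_l'$ and $\mathbb Q_0'$ is $O(nw\delta^2K^{1/2})\to0$.

*Step* 3. The Kullback–Leibler divergence of $\mathbb Q_l$ from $\mathbb Q_l'$ equals that of $\mathbb Q_0$ from $\mathbb Q_0'$, as one sees by subtracting $l(X_i)$. For $i\in I$, let $\mathcal F_i$ be generated by $\xi_1,\dots,\xi_K$, the errors outside $I$, and the errors in $I$ preceding $i$. By the chain rule, the divergence is the sum over $i\in I$ of the expected divergences of $\mathbb E(f^\xi\mid\mathcal F_i)$ from $f^{\xi,K}$.

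With $V:=W-W^K$, we have uniformly
$$f^\xi/f^{\xi,K}=1+\frac{2V}{1+W^K}+O(V^2+K^{-3/2}).$$
Also $f^{\xi,K}\le Cf^\circ$, $1+W^K\ge1/2$, and $\mathbb EV(y)^4\le3(\sum_{j>K}c_j^2)^2=O(K^{-3})$. Bounding the divergence by the $\chi^2$-distance and using Parseval's identity, we find that the $i$th summand is at most
$$C\sum_{j>K}c_j^2\,\mathbb E\big[\mathbb E(\xi_j\mid\mathcal F_i)^2\big]+CK^{-3}.$$

Conditioning on all $n$ errors and all signs other than $\xi_j$ can only increase the second moment in this bound. Given the other signs, let $p_\pm$ be the joint densities of the errors for $\xi_j=\pm1$. The resulting second moment is
$$\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le2nc_j^2.$$
The total divergence is thus $O(n^2wK^{-4}+nwK^{-3})$, which tends to zero by (18).

By Pinsker's inequality and step 2, the total variation distance between $\mathbb Q_l$ and $\mathbb Q_0$ tends to zero. So the power of $\phi_n$ at $l$, averaged over $\xi$, is at most $\alpha+o(1)$. By Fatou's lemma, its lower limit is at most $\alpha$ for some fixed $\xi$. □
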